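# SOCIAL LEARNING WITH INFINITELY MANY STATES: AN EXACT CUT CRITERION FOR TIME-VARYING TOPOLOGIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Liu and Wang showed that the social learning rule of Jadbabaie *et al.* identifies the truth among finitely many states in time-varying networks. We study the same rule on an arbitrary state space, where the priors may only approximate the truth. Approximation is measured through the moment of order $\alpha\in[0,1]$ of the log-likelihood ratio, a scale running from Hellinger distance to Kullback–Leibler divergence. For every deterministic network with uniform joint connectivity and a weight threshold, we give a necessary and sufficient condition for approximation of order $\alpha$ to guarantee almost sure learning in time average. The condition counts cuts, that is, sets of observations that no belief can travel around. It is also equivalent to a finite-time bound on forecast errors. For a periodic network whose smallest cut has size $\kappa$, it reads $\alpha\ge 1/\kappa$. Below this threshold there are models in which all agents become certain of a false state. Without time averaging, learning is guaranteed exactly when $\alpha=1$.

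**Key Words:** Social networks, social learning, time-varying topologies, consistency, minimum cut.

## I. INTRODUCTION

People who learn about a new product or a new risk seldom begin with a short list of explanations, one of which is exactly right. They entertain many explanations, some of which come close. Even a close explanation may be badly wrong about a rare event, and a learner who sees that event may abandon it for a much worse one. This paper asks how far communication protects a group against this, and what feature of the network provides the protection.

We use the rule of Jadbabaie *et al.* [1], in which each agent averages her own Bayesian posterior with the beliefs of her neighbors. Liu and Wang [2] proved learning in jointly connected time-varying networks with doubly stochastic weights. Parasnis *et al.* [3] removed double stochasticity and admitted random, aperiodically connected networks. These results concern finitely many states and a truth with positive prior mass. In that setting, all jointly connected networks with a weight threshold learn the same truths. Liu and Wang also remark that countably many states should behave like three. Infinite state spaces have been analyzed for the log-linear rule by Nedić *et al.* [4], under a uniform lower bound on the likelihoods.

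Once the truth carries no prior mass, even a single Bayesian needs more than a good approximation of it. She learns if her prior charges every Kullback–Leibler neighborhood of the truth [5, 6]. She can fail if it only charges every Hellinger neighborhood [7]. Baraud and Birgé [8] designed a centralized substitute for the posterior that needs only Hellinger neighborhoods. Averaging one's posterior with one's own prior has been studied in [9, 10]. In particular, Orseau *et al.* [10] note that such averaging limits the loss a hypothesis can suffer from one observation.

A network offers a related protection, because a belief handed to a neighbor is not updated in that step. In a fixed strongly connected network of two or more agents, beliefs can circulate forever. When the topology varies, they must sometimes wait, and while waiting they face an observation. We show that the sets of observations that cannot all be avoided decide exactly which order of approximation guarantees learning. For example, a single Bayesian needs order $1$, whereas the three-agent network simulated in [2] needs order $1/4$ when its signals are independent. Networks that are equivalent for the finite theory thus fall into a continuum of different classes.

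The proof compares the belief dynamics with a first-passage percolation problem. That moment conditions in such problems involve the minimum over a cut is known from Cox and Durrett [11]. We also use the duality between paths and cuts [12], truncated log-likelihood ratios as in [13], absolute probability sequences as in [3], and the testing method of Schwartz [5].

Section II describes the model, and Section III states the assumptions and results. Section IV gives the proofs. Section V computes the threshold in examples, and Section VI concludes.

## II. MODEL DESCRIPTION

### 2.1 Network structure

The agents form the set $V=\{1,\dots,n\}$. The network is a deterministic sequence of row stochastic matrices $A(t)=[a_{ij}(t)]$, $t\ge0$. The step from time $t$ to time $t+1$ is called *slot* $t$. Its graph has an edge from $j$ to $i\ne j$ when $a_{ij}(t)>0$.

### 2.2 Possible states and beliefs of individuals

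The states form an arbitrary measurable space $\Theta$. The belief $\mu_{i,t}$ of agent $i$ is a probability measure on $\Theta$, and $\mu_{i,0}$ is her prior. We write $\mu(f)=\int f\,d\mu$.

### 2.3 Signal structure

The signal vectors $s_t=(s_t^1,\dots,s_t^n)$, $t\ge1$, are independent and identically distributed. The signal $s_t^i$ has density $p_i$ with respect to a $\sigma$-finite measure on a space $S_i$. We call $(p_1,\dots,p_n)$ the *truth*.

Agent $i$ associates with each state a probability density $\ell_i(s|\theta)$, jointly measurable in $(s,\theta)$. The standard case is $p_i=\ell_i(\cdot|\theta^*)$ for a true state $\theta^*$, but we do not require such a state to exist. A density and its distribution are denoted by the same letter. The states, likelihoods, priors and signal law together form an *environment*.

### 2.4 Belief updating rule

The forecast of agent $i$ is $m_{i,t}(s)=\int\ell_i(s|\theta)\,\mu_{i,t}(d\theta)$. Beliefs evolve by

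$$\mu_{i,t+1}(d\theta)=a_{ii}(t)\frac{\ell_i(s^i_{t+1}|\theta)}{m_{i,t}(s^i_{t+1})}\mu_{i,t}(d\theta)+\sum_{j\ne i}a_{ij}(t)\mu_{j,t}(d\theta).\tag{1}$$

The fraction is read as $1$ if its denominator is zero or infinite.

### 2.5 Definitions of social learning

Let $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$. For agents $i,j$ and a measurable set $\Gamma\subset S_i$, define

$$H_t=\sum_i h^2(p_i,m_{i,t}),\qquad e_{j,t}(i,\Gamma)=\int\big(\ell_i(\Gamma|\theta)-p_i(\Gamma)\big)^2\mu_{j,t}(d\theta).$$

The first quantity is the total forecast error. The second is small when agent $j$ concentrates on states that describe the signals of agent $i$ correctly.

**Definition 1.** The agents *learn on average* if $T^{-1}\sum_{t<T}H_t\to0$ almost surely and, for every $i,j,\Gamma$, $T^{-1}\sum_{t<T}e_{j,t}(i,\Gamma)\to0$ almost surely.

This means convergence along a set of times of density one, as in the almost weak merging of [14].

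**Definition 2.** The agents *learn asymptotically* if $e_{j,t}(i,\Gamma)\to0$ almost surely for every $i,j,\Gamma$.

For finite $\Theta$ and an identifiable true state, Definition 2 says that $\mu_{j,t}(\theta^*)\to1$ for all $j$.

### 2.6 Learning with finitely many states

The learning result of [2] can be stated as follows.

**Theorem 1 [2].** Let the state and signal spaces be finite. Suppose that the matrices are doubly stochastic, that their diagonal entries and their positive entries are bounded away from zero, and that each edge of some strongly connected graph recurs at bounded intervals. If some prior gives positive mass to $\theta^*$ and no other state is observationally equivalent to $\theta^*$ for all agents, then $\mu_{i,t}(\theta^*)\to1$ almost surely for every $i$.

## III. MAIN RESULT

### 3.1 Assumptions

**Assumption 1 (Joint Connectivity).** For some $B\ge1$, the union of the graphs of any $B$ consecutive slots is strongly connected.

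**Assumption 2 (Weight Threshold).** For some $\eta\in(0,1)$, every diagonal entry and every positive entry of every $A(t)$ is at least $\eta$.

Double stochasticity is not assumed. To describe the dependence among signals, we fix a partition $\mathcal G$ of $V$ into *groups*.

**Assumption 3 (Independent Groups).** The signal vectors of different groups are mutually independent.

With a single group this is no restriction, which is the setting of [2]. With $n$ groups, all signals are independent.

We next grade how well the priors approximate the truth. For $\alpha\in[0,1]$, put

$$X_{i,t}(\theta)=\log\frac{p_i(s^i_{t+1})}{\ell_i(s^i_{t+1}|\theta)},\qquad d_\alpha(\theta)=\sum_i\Big\{h^2\big(p_i,\ell_i(\cdot|\theta)\big)+\mathbb E\big[X_{i,0}(\theta)^\alpha;\,X_{i,0}(\theta)>1\big]\Big\},$$

with $\infty^0=1$. The divergence $d_\alpha$ is nondecreasing in $\alpha$. Up to absolute constant factors, $d_0$ is the sum of the squared Hellinger distances and $d_1$ is the sum of the Kullback–Leibler divergences. This is seen by comparing their integrands $(1-e^{-X/2})^2$ and $X-1+e^{-X}$.

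**Definition 3.** Let $\Pi_\alpha(\varepsilon)=\max_j\mu_{j,0}\{\theta:d_\alpha(\theta)\le\varepsilon\}$. The truth is *$\alpha$-supported* if $\Pi_\alpha(\varepsilon)>0$ for every $\varepsilon>0$.

### 3.2 Cuts

A *path* is a sequence of agents $(i_0,i_1,\dots)$ with $a_{i_{t+1}i_t}(t)>0$ for all $t$. A *site* is a pair $(g,t)$ consisting of a group and a slot. A path *uses* the site $(g,t)$ if $i_t=i_{t+1}\in g$. By (1), belief traveling along a path is multiplied by a likelihood exactly at the sites that the path uses.

A *cut* is a finite set of sites of which every path uses at least one. A cut is *minimal* if no proper subset is a cut. Let $\kappa(t)$ be the smallest size of a minimal cut whose earliest slot is $t$, with $\kappa(t)=\infty$ if there is none. Our criterion is

$$\sup_{T\ge1}\ \sum_{t<T}\big(\rho\,T^{-\alpha}\big)^{\kappa(t)}<\infty\quad\text{for some }\rho\in(0,1).\tag{$C_\alpha$}$$

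Terms with $\kappa(t)=\infty$ are zero. The criterion depends only on the graphs and the partition.

### 3.3 Main result

**Theorem 2.** Let Assumptions 1 and 2 hold, and fix $\mathcal G$ and $\alpha\in[0,1]$. The following are equivalent.

1. Condition $(C_\alpha)$ holds.
2. The agents learn on average in every environment that satisfies Assumption 3 and has an $\alpha$-supported truth.
3. There is a constant $C$, depending only on the network, $\mathcal G$ and $\alpha$, such that in every environment satisfying Assumption 3, for all $T\ge1$ and $\varepsilon>0$,

$$\frac1T\sum_{t<T}\mathbb EH_t\le C\left(\varepsilon+\frac{1+\log(1/\Pi_\alpha(\varepsilon))}{T}\right).\tag{2}$$

If $(C_\alpha)$ fails, there is an environment satisfying Assumption 3, with an $\alpha$-supported true state, in which a fixed false state $\theta_0$ satisfies

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\min_i\mu_{i,t}(\theta_0)=1\quad\text{almost surely}.\tag{3}$$

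This environment has countably many states and signals, strictly positive likelihoods, and a common prior.

For one agent and $\alpha=1$, inequality (2) is a form of the classical bound of Barron [6]. For periodic topologies, the criterion reduces to a single integer.

**Theorem 3.** Let Assumptions 1 and 2 hold, fix $\mathcal G$, and suppose that the sequence of graphs is periodic. Let $\kappa$ be the smallest size of a cut, with $1/\kappa=0$ if there is no cut. Then the statements of Theorem 2 hold if and only if $\alpha\ge1/\kappa$. If $\alpha<1/\kappa$, the environment in (3) can be chosen so that $\mu_{i,t}(\theta_0)\to1$ almost surely for every $i$.

The last result shows that the time average in Theorem 2 is needed precisely when $\alpha<1$.

**Theorem 4.** Let Assumptions 1 and 2 hold.

1. If the truth is $1$-supported, the agents learn asymptotically, whatever the dependence among their signals.
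2. For every $\alpha\in[0,1)$ and every $\mathcal G$, there is an environment satisfying Assumption 3, with an $\alpha$-supported true state, in which a false state $\theta_0$ has $\limsup_t\mu_{1,t}(\theta_0)\ge\eta$ almost surely and asymptotic learning fails.

## IV. THEORETICAL ANALYSIS

Intervals of slots are sets of integers, and $\mathbb E_t$ denotes expectation given $s_1,\dots,s_t$. Constants $C$ may change from line to line and depend only on the network, $\mathcal G$ and $\alpha$.

Put $D=nB$. The set of agents reachable from a given agent never shrinks, and it grows in every $B$ slots until it equals $V$. Hence any agent can be joined to any agent during any $D$ consecutive slots, and the corresponding matrix product has all entries at least $\eta^D$.

Take a diagonal subsequential limit, as $N\to\infty$, of the first rows of $A(N-1)\cdots A(t)$. This gives probability vectors $\pi(t)$ with $\pi(t)^\top=\pi(t+1)^\top A(t)$, and therefore $\pi_i(t)\ge\eta^D$. The numbers $c_{i,t}=\pi_i(t+1)a_{ii}(t)$ satisfy

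$$c_{i,t}\ge c_0:=\eta^{D+1},\qquad\sum_ic_{i,t}\le1.$$

### 4.1 Three lemmas on cuts

Call a finite nonempty set of sites *tight* if its consecutive occupied slots differ by at most $D$. Put $\Lambda=n(D+1)$. Listing sites in order of time shows that there are at most $\Lambda^k$ tight sets of size $k$ with earliest slot $t$. Each of them lies in the slots $[t,t+Dk)$.

**Lemma 1.** Every minimal cut is tight.

*Proof.* Otherwise the cut splits into two nonempty parts separated by at least $D$ unoccupied slots. By minimality, each part is avoided by some path. Follow the first path through the earlier part, move to the second path during the gap, and follow it thereafter. The resulting path avoids the cut, a contradiction. ∎

**Lemma 2.** Suppose that $(C_\alpha)$ holds with the constant $\rho$, and let $\varepsilon\le\rho/(2\Lambda)$. Let $Y_{g,t}\in\{0\}\cup(1,\infty]$ be independent variables whose laws depend only on $g$, with $\mathbb E[Y_{g,t}^\alpha;Y_{g,t}>0]\le\varepsilon$. Let $F_T$ be the minimum, over all paths, of the sum of $Y_{g,t}$ over the used sites with $t<T$. Then

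$$\mathbb E\min\{F_T/T,1\}\le C\varepsilon\quad\text{for all }T,\qquad \mathbb E\limsup_{T\to\infty}\min\{F_T/T,1\}\le C\varepsilon .$$

*Proof.* For a set of sites $K$, let $t_K$ be its earliest slot and let $y_K$ be the minimum of $Y$ over $K$.

In each minimal cut contained in the slots $[0,T)$, mark a site where this minimum is attained. The unmarked sites in $[0,T)$ contain no minimal cut, so some path avoids all of them. Hence

$$F_T\le\sum_{K\text{ minimal cut},\ t_K<T}y_K .$$

Call $K$ *small* if $\alpha|K|<1$, and *large* otherwise. Define

$$\Phi=\sum_{K\text{ small minimal cut}}\min\Big\{\frac{y_K}{t_K+1},1\Big\},\qquad Z_t=\sum_{K\text{ large and tight},\ t_K=t}y_K .$$

By Lemma 1,

$$\min\{F_T/T,1\}\le\Phi+\frac1T\sum_{t<T}Z_t .$$

The sequence $Z_t$ is stationary. By Birkhoff's ergodic theorem, it suffices to prove that $\mathbb EZ_0\le C\varepsilon$ and $\mathbb E\Phi\le C\varepsilon$.

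*Large sets.* If $|K|=k\ge1/\alpha$, then $y_K\le\prod_KY^{1/k}\le\prod_KY^\alpha$. So $\mathbb Ey_K\le\varepsilon^k$, and $\mathbb EZ_0\le\sum_{k\ge1}(\Lambda\varepsilon)^k\le2\Lambda\varepsilon$.

*Small cuts, $\alpha=0$.* Let $M$ be the supremum in $(C_\alpha)$. Since $\mathbb P(y_K>0)\le\varepsilon^{|K|}$,

$$\mathbb E\Phi\le\sum_t\sum_{k\ge\kappa(t)}(\Lambda\varepsilon)^k\le2\sum_t(\Lambda\varepsilon)^{\kappa(t)}\le2M\Lambda\varepsilon/\rho .$$

*Small cuts, $\alpha>0$.* Only finitely many sizes $k$ occur. Fix one, and put $\beta=\alpha k<1$. By $(C_\alpha)$, at most $M\rho^{-k}T^\beta$ slots $t<T$ have $\kappa(t)\le k$. So at most $CT^\beta$ minimal cuts of size $k$ have $t_K<T$. For any number $y\ge1$, summing over the minimal cuts of size $k$ in dyadic ranges of $t_K+1$ gives

$$\sum_K\min\Big\{\frac y{t_K+1},1\Big\}\le Cy^\beta+\sum_{r\ge0}C(2^{r+1}y)^\beta2^{-r}\le Cy^\beta .$$

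The bound also holds for $y=0$. The law of $y_K$ depends only on the list of groups of its sites, and there are at most $n^k$ such lists. For each list, apply the bound to a variable $y$ with that law, and use $\mathbb Ey_K^{\alpha k}\le\prod_K\mathbb EY^\alpha\le\varepsilon^k$. Summing over lists and sizes gives $\mathbb E\Phi\le C\varepsilon$. ∎

**Lemma 3.** Declare sites *open* independently with probability $\gamma$. The probability that the open sites in the slots $[0,2T)$ contain no cut is at most

$$\exp\Big(1-\frac1D\sum_{t<T}(\gamma/4)^{\kappa(t)}\Big).$$

*Proof.* The slots $t<T$ with $D\kappa(t)>T$ contribute at most $T4^{-T/D}\le D$ to the sum. Discard them. For each remaining $t$, the interval $J_t=[t,t+D\kappa(t))$ lies in $[0,2T)$ and carries a cut of size $\kappa(t)$.

Go through these intervals in order of increasing length, and select each one that is disjoint from those already selected. Every $J_t$ then meets a selected $J_u$ with $\kappa(u)\le\kappa(t)$. For a given $u$, at most $2Dk$ such slots $t$ have $\kappa(t)=k$. Therefore

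$$\sum_{t<T}(\gamma/4)^{\kappa(t)}-D\le\sum_{u\text{ selected}}\ \sum_{k\ge\kappa(u)}2Dk(\gamma/4)^k\le D\sum_{u\text{ selected}}\gamma^{\kappa(u)} .$$

The selected cuts are disjoint, so they are open independently, with probabilities $\gamma^{\kappa(u)}$. The bound follows. ∎

### 4.2 Proof of correct forecasts

Assume $(C_\alpha)$ and Assumption 3. Since $H_t\le2n$, it is enough to consider $\varepsilon\le\rho/(2\Lambda)$ with $\Pi:=\Pi_\alpha(\varepsilon)>0$. Let $U=\{d_\alpha\le\varepsilon\}$, let agent $j_0$ attain the maximum defining $\Pi$, and put $\nu=\mu_{j_0,0}(\cdot\,|\,U)$.

**Part 1 (Truncated likelihood ratios).** If $s$ has density $p$, and $u=\sqrt{q(s)/p(s)}$ for another density $q$, then

$$\mathbb Eu=1-\tfrac12h^2(p,q),\qquad\mathbb E(u-1)^2\le h^2(p,q),\qquad \mathbb Eu^2\le1.\tag{4}$$

Put $X'_{i,t}=X_{i,t}\mathbf 1\{X_{i,t}\le1\}$. When $X\le1$, the number $u=e^{-X/2}$ exceeds $1/2$, so $X\le2(1-u)+2(u-1)^2$ and $|X|\le4|u-1|$. When $X>1$, both right-hand sides are nonnegative, so both inequalities hold for $X'$ in all cases. By (4), for $\theta\in U$,

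$$\mathbb E\sum_ic_{i,t}X'_{i,t}\le3\varepsilon,\qquad\mathbb E\sum_i(X'_{i,t})^2\le16\varepsilon.\tag{5}$$

Next let $w=\sqrt{m_{i,t}(s^i_{t+1})/p_i(s^i_{t+1})}$ and $\bar w=\max\{w,1/6\}$, and put $z_{i,t}=-2\log\bar w$. Write $h^2=h^2(p_i,m_{i,t})$. By (4) and Chebyshev's inequality,

$$\mathbb E_t\bar w\le1-\tfrac12h^2+\tfrac16\cdot\tfrac{36}{25}h^2\le1-\tfrac14h^2 .$$

Since $z_{i,t}\ge2(1-\bar w)$ and $|z_{i,t}|\le12|w-1|$, we get $\mathbb E_tz_{i,t}\ge h^2/2$ and $\mathbb E_tz_{i,t}^2\le144h^2$. Set $Q=576/c_0$ and

$$W_T=\sum_{t<T}\sum_i\big(c_{i,t}z_{i,t}-z_{i,t}^2/Q\big).$$

This process does not depend on $\theta$. Using also $z_{i,t}\le\log36<4$, we have

$$\mathbb E_t(W_{t+1}-W_t)\ge\tfrac14c_0H_t,\qquad W_T\le4T.\tag{6}$$

Because $\mathbb E_tw^2\le1$, the fourth moments of $z_{i,t}$ are uniformly bounded. Hence the increments of $W$ have uniformly bounded second moments.

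**Part 2 (Routing belief around unfavorable signals).** Fix $T$. Define $x_{i,0}(\theta)=\Pi\,\mathbf 1\{i=j_0\}$ and

$$x_{i,t+1}=a_{ii}(t)e^{z_{i,t}-X_{i,t}}x_{i,t}+\sum_{j\ne i}a_{ij}(t)x_{j,t}.\tag{7}$$

Within this part, $z$, $X$ and $X'$ are replaced by $0$ for $t\ge T$.

For $t<T$, the multiplier $e^{z_{i,t}-X_{i,t}}$ equals $\ell_i/\max\{m_{i,t},p_i/36\}$ at the observed signal. Induction in (1) therefore gives $\mu_{i,t}\ge x_{i,t}\nu$ for $t\le T$. This includes steps with $m_{i,t}=0$, where the measure $\ell_i\mu_{i,t}$ vanishes. Thus $\int x_{i,t}\,d\nu\le1$ for all $t$, and

$$V_t:=\sum_i\pi_i(t)\log x_{i,t}\quad\text{satisfies}\quad\int e^{V_t}d\nu\le1.\tag{8}$$

Fix $\theta\in U$ and put $Y_{g,t}=\max_{i\in g}X_{i,t}\mathbf 1\{X_{i,t}>1\}$. Let $\sigma$ be a path attaining the minimum $F_T$ of Lemma 2. Call a slot $t<T$ *bad* if some $Y_{g,t}$ is positive, and let $N_T$ be the number of bad slots. Suppose for now that $F_T<\infty$ and that no slot in $[0,D)$ is bad.

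Take the union of $[0,D)$ and the intervals $[t-D,t+D]$ over all bad $t$, and call its maximal intervals *blocks*. The blocks lie in $[0,T+D)$ and contain at most $D+(2D+1)N_T$ slots in total. In each block, the first $D$ and the last $D$ slots are not bad.

Write $v_t=\sum_ic_{i,t}(z_{i,t}-X'_{i,t})$. In a slot outside the blocks, concavity of the logarithm in (7) gives

$$V_{t+1}\ge V_t+v_t.\tag{9}$$

Now consider a block $[a,b]$, and start at an agent who maximizes $x_{\cdot,a}$. Join $\sigma$ during the first $D$ slots, follow it, and move to any prescribed agent during the last $D$ slots. If the block is just $[0,D)$, go to the prescribed agent directly.

Each step of this route has a multiplier of at least $\eta\exp(-\|z_t\|_\infty-\|X'_t\|_\infty)$, apart from a further factor $e^{-Y_{g,t}}$ at sites used by $\sigma$. Moreover,

$$-\|z_t\|_\infty-\|X'_t\|_\infty\ \ge\ v_t-2\|z_t\|_\infty-2\|X'_t\|_\infty\ \ge\ v_t-Q-1-\sum_i\big(z_{i,t}^2/Q+(X'_{i,t})^2\big).$$

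These estimates bound $\min_i\log x_{i,b+1}-\max_i\log x_{i,a}$ from below. The minimum is at most $V_{b+1}$. The maximum is at least $V_a$, and it equals $\log\Pi$ when $a=0$.

Add these bounds over the blocks, and add (9) over the other slots. With $C_1=Q+1+\log(1/\eta)$, we obtain

$$V_{T+D}(\theta)\ge\log\Pi-DC_1+W_T-\Xi_T(\theta),\tag{10}$$

where

$$\Xi_T=\Big(\sum_{t<T}\sum_ic_{i,t}X'_{i,t}\Big)^++\sum_{t<T}\sum_i(X'_{i,t})^2+(2D+1)C_1N_T+F_T .$$

If a slot in $[0,D)$ is bad, we set $\Xi_T=\infty$ instead. Then (10) holds in all cases.

**Part 3 (Averaging over states).** For $\theta\in U$, each slot is bad with probability at most $\varepsilon$, independently of the others. The first sum in $\Xi_T$ has terms that are independent across slots. By (5), its mean is at most $3\varepsilon T$ and its variance is at most $16\varepsilon T$, and its centered version is $o(T)$ almost surely. The second sum obeys the strong law of large numbers. By Assumption 3, Lemma 2 applies to $F_T$.

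Hence, by Fubini's theorem and the reverse Fatou lemma, $\psi_T=\int\min\{\Xi_T/T,1\}\,d\nu$ satisfies

$$\mathbb E\psi_T\le C(\varepsilon+1/T),\qquad\mathbb E\limsup_T\psi_T\le C\varepsilon.\tag{11}$$

We claim that

$$W_T\le\log(2/\Pi)+DC_1+8T\psi_T.\tag{12}$$

If $\psi_T\ge1/2$, this follows from $W_T\le4T$. If $\psi_T<1/2$, Markov's inequality gives $\Xi_T\le2T\psi_T$ on a set of $\nu$-measure at least $1/2$, and (12) follows from (8) and (10).

Taking expectations in (12) and using (6) and (11) proves (2). Further, (6), (12) and the strong law for martingales give

$$\frac{c_0}4\limsup_T\frac1T\sum_{t<T}H_t\le8\limsup_T\psi_T\quad\text{almost surely}.$$

The left side therefore has expectation at most $C\varepsilon$. If the truth is $\alpha$-supported, $\varepsilon$ may be arbitrarily small, so $T^{-1}\sum_{t<T}H_t\to0$ almost surely.

### 4.3 Proof of concentration of beliefs

Let $\Delta_t=\sum_i\|m_{i,t}-p_i\|_1$. Since $\Delta_t\le2\sqrt{nH_t}$, its time average tends to zero almost surely.

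Fix $i$ and $\Gamma$. Put $f(\theta)=\ell_i(\Gamma|\theta)$, $q=p_i(\Gamma)$ and $\xi(s)=\mathbf 1_\Gamma(s)-q$. Let $\hat f(s)\in[0,1]$ be the posterior mean of $f$ when agent $i$ holds $\mu_{i,t}$ and observes $s$. By Fubini's theorem, $\int\hat f\xi\,m_{i,t}=\mu_{i,t}(f(f-q))$. Therefore

$$\mu_{i,t}(f(f-q))\le\mathbb E_t[\hat f\xi]+\Delta_t,$$

where $\hat f$ and $\xi$ are evaluated at $s^i_{t+1}$. Since $\mathbb E_t\xi=0$ and $\mu_{i,t+1}(f)=m_{i,t+1}(\Gamma)$, rule (1) gives

$$a_{ii}(t)\,\mathbb E_t[\hat f\xi]=\mathbb E_t\big[(m_{i,t+1}(\Gamma)-q)\xi\big]\le\mathbb E_t\Delta_{t+1}.$$

Together with $|\mu_{i,t}(f)-q|\le\Delta_t$, this yields

$$e_{i,t}(i,\Gamma)\le2\Delta_t+\eta^{-1}\mathbb E_t\Delta_{t+1}.\tag{13}$$

For any measurable $\varphi:\Theta\to[0,1]$, the posterior mean of $\varphi$ for agent $k$ averages to $\mu_{k,t}(\varphi)$ under $m_{k,t}$. Hence

$$\mathbb E_t\mu_{k,t+1}(\varphi)\ge\sum_ja_{kj}(t)\mu_{j,t}(\varphi)-\Delta_t .$$

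Iterating $D$ times with $\varphi=(f-q)^2$ gives, for every $j$,

$$\eta^De_{j,t}(i,\Gamma)\le\mathbb E_t\Big[e_{i,t+D}(i,\Gamma)+\sum_{r<D}\Delta_{t+r}\Big].\tag{14}$$

For fixed $r\ge1$, the variables $\Delta_{t+r}-\mathbb E_t\Delta_{t+r}$ are bounded martingale differences along each residue class of $t$ modulo $r$. So the time average of $\mathbb E_t\Delta_{t+r}$ also tends to zero almost surely. By (13) and (14), the agents learn on average. Thus statement 1 of Theorem 2 implies statements 2 and 3.

### 4.4 Proof of mislearning

All the negative results use one family of environments. Take increasing positive integers $T_k$ and positive numbers $\gamma_k$, $k\ge1$. Put $b_k=4kT_k$, and suppose that

$$\sum_k\gamma_k\le\frac13,\qquad\sum_k\gamma_kb_k^\alpha<\infty.\tag{15}$$

Signals lie in $\{-1,0,1,2,\dots\}$. Members of a group see the same signal, and different groups see independent signals. The true law $p$ has $p(k)=\gamma_k$ for $k\ge1$ and $p(0)=p(-1)\ge1/3$. All agents use the following likelihoods.

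- The true state $\theta^*$ has likelihood $p$.
- The state $\theta_0$ is obtained from $p$ by moving half of the mass at $0$ to $-1$.
- For $j\ge1$, the state $\theta_j$ is obtained from $p$ by multiplying $p(k)$ by $e^{-b_k}$ for every $k\ge j$, and moving the removed mass to $-1$.

The common prior gives mass $1/2$ to $\theta_0$ and mass $e^{-b_{j-1}}-e^{-b_j}$ to $\theta_j$, where $b_0=\log2$. By (15),

$$d_\alpha(\theta_j)\le n\sum_{k\ge j}\gamma_k(2+b_k^\alpha)\to0 ,$$

so the truth is $\alpha$-supported. The ratio $\ell(s|\theta_j)/\ell(s|\theta_0)$ is always at most $2$, and it equals $e^{-b_k}$ when $s=k\ge j$.

A ratio of sums is at most the largest ratio of corresponding terms. By (1), the ratio $\mu_{i,t}(\theta_j)/\mu_{i,t}(\theta_0)$ is therefore at most its initial value times the product of the likelihood ratios at the sites used, before time $t$, by some path.

Let $\mathcal E_k$ be the event that the sites in $[0,2T_k)$ at which the signal $k$ is observed contain a cut. On $\mathcal E_k$, for $t\ge2T_k$ and $j\le k$, every such product is at most $2^te^{-b_k}$. For $j>k$ it is at most $2^t$, and these states have total prior mass $e^{-b_k}$. Hence, on $\mathcal E_k$,

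$$1-\mu_{i,t}(\theta_0)\le3\cdot2^te^{-b_k}\le3e^{-t}\qquad\text{for all }i\text{ and }2T_k\le t\le2kT_k.\tag{16}$$

**Completion of Theorem 2.** Suppose that $(C_\alpha)$ fails. Then we can choose increasing $T_k$ with

$$\sum_{t<T_k}\big(4^{-k-1}T_k^{-\alpha}\big)^{\kappa(t)}\ge D(k+1).$$

Put $\gamma_k=4^{-k}T_k^{-\alpha}$, so that (15) holds. Lemma 3 gives $\mathbb P(\mathcal E_k^c)\le e^{-k}$. Almost surely, $\mathcal E_k$ occurs for all large $k$, and (16) gives (3) along $T=2kT_k$.

Along this deterministic sequence, the average of $H_t$ converges almost surely, and hence in mean, to $n\,h^2(p,\ell(\cdot|\theta_0))>0$. This contradicts statement 2. It also contradicts statement 3, since (2) would force the mean to tend to zero. ∎

**Proof of Theorem 3.** If there is no cut, $(C_\alpha)$ holds for every $\alpha$. Otherwise, the translates of a smallest cut by positive multiples of the period are again smallest cuts. So $\kappa(t)\ge\kappa$, with equality along an arithmetic progression. The sum in $(C_\alpha)$ is then of order $T^{1-\alpha\kappa}$, which gives the threshold.

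If $\alpha<1/\kappa$, choose $\beta\in(\alpha,1/\kappa)$. Take $T_k=2^k$ and $\gamma_k=c\,2^{-\beta k}$, with $c>0$ small enough for (15). For large $k$, the slots $[0,2T_k)$ contain a number of disjoint cuts of size $\kappa$ proportional to $2^k$. Thus

$$\mathbb P(\mathcal E_k^c)\le\exp\big(-c'2^{(1-\beta\kappa)k}\big)$$

for some $c'>0$, and this is summable. The intervals $[2T_k,2kT_k]$ cover all large times, so (16) gives $\mu_{i,t}(\theta_0)\to1$ almost surely. ∎

**Proof of Theorem 4, part 2.** Take $\gamma_k=4^{-k}T_k^{-\alpha}$, with $T_k$ so large that $\gamma_kT_k\ge k$. This is possible because $\alpha<1$. Almost surely, for all large $k$, agent $1$ observes the signal $k$ in some slot $t<T_k$. By the ratio bounds above, her Bayesian posterior then gives mass at most $3\cdot2^{t+1}e^{-b_k}$ to states other than $\theta_0$, and this tends to zero. The posterior has weight at least $\eta$ in her next belief. Different values of $k$ give different slots, so $\limsup_t\mu_{1,t}(\theta_0)\ge\eta$. In particular, $e_{1,t}(1,\{0\})$ does not tend to zero. ∎

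### 4.5 Proof of asymptotic learning

It remains to prove part 1 of Theorem 4. Condition $(C_1)$ always holds, because $\kappa(t)\ge1$. Theorem 2 with a single group therefore shows that the time average of $H_t$ tends to zero almost surely.

**Part 1 (The normalizing factors).** Let $L_{i,t}=\log\big(p_i(s^i_{t+1})/m_{i,t}(s^i_{t+1})\big)$. We show that

$$\sum_{D\le t<T}\sum_iL_{i,t}^+=o(T)\quad\text{almost surely}.\tag{17}$$

Take $\nu$ as in Section 4.2, with $\alpha=1$. Define $x_{i,t}$ by (7), but with the actual fraction in (1) as the multiplier, so that (8) still holds. By (5), $\mathbb EX_{i,t}^+\le4\sqrt\varepsilon+\varepsilon$ on $U$.

The logarithm of each multiplier is at least $-X_{i,t}^+-L_{i,t}^-$. Hence, almost surely, $\int V_D\,d\nu>-\infty$, and the denominators in (1) are positive for all $t\ge D$. Applying concavity as in (9), integrating, and using $\int V_T\,d\nu\le0$, we get

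$$c_0\sum_{D\le t<T}\sum_iL_{i,t}^+\le-\int V_D\,d\nu+\sum_{D\le t<T}\sum_i\Big(L_{i,t}^-+\int X_{i,t}^+\,d\nu\Big).$$

With $w$ as in Section 4.2, we have $L_{i,t}^-\le2|w-1|$. So $L^-_{i,t}$ has conditional mean at most $2\sqrt{H_t}$ and bounded second moment, and its time average tends to zero. By the strong law, the time average of $\int X^+_{i,t}\,d\nu$ has a limit of at most $4\sqrt\varepsilon+\varepsilon$. Letting $\varepsilon\to0$ proves (17).

**Part 2 (A test based on consecutive signals).** Fix $i$, $\Gamma$ and $\delta\in(0,1)$. Let

$$\Theta_\delta=\{\theta:|\ell_i(\Gamma|\theta)-p_i(\Gamma)|\ge\delta\}.$$

Let $M_t(\theta)$ be $A(t)$ with its $k$th diagonal entry multiplied by $e^{-X_{k,t}(\theta)}$, for each $k$. Let $R_T(\theta)$ be the $j$th row sum of $M_{T-1}(\theta)\cdots M_D(\theta)$. By (1) and (17),

$$\mu_{j,T}(\Theta_\delta)\le e^{o(T)}\sum_k\int_{\Theta_\delta}R_T\,d\mu_{k,D}.\tag{18}$$

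Put $\xi_t=\mathbf 1_\Gamma(s^i_{t+1})-p_i(\Gamma)$. Let $\Sigma_T$ be the sum of $\xi_t\xi_{t+1}$ over $t=D,D+2,\dots$ with $t+1<T$. Its terms are independent, bounded and centered, so $\Sigma_T=o(T)$ almost surely. We bound $\mathbb E[R_Te^{-\lambda\Sigma_T}]$ for $\lambda\in(0,1)$ and $\theta\in\Theta_\delta$.

Write $R_T$ as an average over a random walk that runs backward from agent $j$ at time $T$, with transition matrices $A(t)$. Slot $t$ contributes a factor $r_t$. This factor is $e^{-X_{k,t}}$ if the walk stays at agent $k$, and $1$ if it moves. Given the walk, different slots are independent and $\mathbb Er_t\le1$. Each pair of slots contributes

$$\mathbb E\big[r_tr_{t+1}e^{-\lambda\xi_t\xi_{t+1}}\big]\le(1+\lambda^2)\,\mathbb Er_t\,\mathbb Er_{t+1}-\lambda\,\mathbb E[r_t\xi_t]\,\mathbb E[r_{t+1}\xi_{t+1}].$$

The last product vanishes if the walk moves in either slot. Otherwise the walk stays at the same agent twice, and the product is a square. So every pair contributes at most $1+\lambda^2$.

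Suppose that the walk stays at agent $i$ in both slots. Put $u=\mathbb Er_t=\ell_i(\{p_i>0\}|\theta)$ and $v=\mathbb E[r_t\xi_t]$. The number $v$ differs from $\ell_i(\Gamma|\theta)-p_i(\Gamma)$ by at most $1-u$, so $|v|+1-u\ge\delta$. The contribution of this pair is at most

$$1+\lambda^2-(1-u)^2-\lambda v^2\le1+\lambda^2-\lambda\delta^2/2\le(1+\lambda^2)(1-\lambda\delta^2/4).$$

Divide the slots from $D$ onward into windows of length $2D+2$. Whatever its position at the end of a window, the walk stays at $i$ during the first pair of that window with probability at least $\eta^{2D+2}$. Therefore, uniformly on $\Theta_\delta$,

$$\mathbb E\big[R_Te^{-\lambda\Sigma_T}\big]\le(1+\lambda^2)^{T/2}\big(1-\eta^{2D+2}\lambda\delta^2/4\big)^{\lfloor(T-D)/(2D+2)\rfloor}.$$

For small $\lambda$, the right side decays exponentially in $T$. The beliefs $\mu_{k,D}$ are independent of the slots from $D$ onward. Markov's inequality and the Borel–Cantelli lemma, together with $\Sigma_T=o(T)$ and (18), give $\mu_{j,T}(\Theta_\delta)\to0$ almost surely. Since $e_{j,T}(i,\Gamma)\le\delta^2+\mu_{j,T}(\Theta_\delta)$ and $\delta$ is arbitrary, the proof is complete. ∎

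## V. EXAMPLES

Constant paths at agents of different groups use disjoint sets of sites, so $\kappa(t)\ge|\mathcal G|$. Order $\alpha=1/|\mathcal G|$ therefore suffices in every network satisfying Assumptions 1 and 2. For a single Bayesian, every site is a cut and the threshold is $1$.

### 5.1 A fixed network with outages

A fixed strongly connected network with $n\ge2$ contains a directed cycle. A path that goes around this cycle uses no site, so there is no cut and order $0$ suffices.

Now set $A(t)=I$ in certain slots, called outages, with a bound on the number of consecutive outages. Let $N(T)$ count the outages before time $T$. At an outage, $\kappa(t)=|\mathcal G|$. Conversely, a minimal cut of size $k$ with earliest slot $t$ requires an outage in $[t,t+Dk)$, since otherwise a path could follow the cycle throughout that interval. Hence, for $\gamma\le1/2$,

$$N(T)\gamma^{|\mathcal G|}\le\sum_{t<T}\gamma^{\kappa(t)}\le(N(T)+1)\sum_{k\ge|\mathcal G|}Dk\gamma^k\le C(N(T)+1)\gamma^{|\mathcal G|}.$$

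Thus $(C_\alpha)$ holds exactly when $N(T)=O(T^{\alpha|\mathcal G|})$. With one group, every threshold in $[0,1]$ occurs. Infinitely many outages, however sparse, remove the guarantee at order $0$.

### 5.2 The three-agent network of Liu and Wang

The network simulated in [2] has the edge $1\to3$ in even slots, and the edges $2\to1$ and $3\to2$ in odd slots.

Suppose first that the signals are independent, so that a site is an agent and a slot. The sites $(1,0),(2,0),(3,1),(2,2)$ form a cut. Indeed, a path avoiding the first three is at agent $3$ at time $1$ and at agent $2$ at time $2$, where it must stay. On the other hand, four paths share no site: the constant paths at agents $1$ and $3$, and the paths that repeat $(1,3,2,2)$ and $(2,2,1,3)$. So $\kappa=4$, and the threshold is $1/4$.

If arbitrary dependence is allowed, a site is a whole slot. No single slot is a cut, because each slot has an edge. A path that moves in slot $0$ is at agent $2$ or $3$ at time $2$, and so cannot move in slot $2$. Thus $\kappa=2$, and the threshold is $1/2$.

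## VI. CONCLUSIONS

For deterministic networks with joint connectivity and a weight threshold, we have determined which orders of prior approximation guarantee learning on average under the rule of Jadbabaie *et al.* The answer depends on the size and frequency of the cuts, a feature of the topology that plays no part in the finite theory. In a periodic network, the critical order is the reciprocal of the size of the smallest cut. Convergence at all times is guaranteed at the Kullback–Leibler order and at no smaller order.

We have not optimized the constant in (2). Its best dependence on the number of agents remains open, as does the corresponding criterion for topologies that respond to beliefs.
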